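# A Short Proof of the Rank-Level Transition in Matrix Factorization Models for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization models trained from small initialization tend to gain rank one unit at a time. The main theorem of Bai, Zhao and Zhang (2024) describes one such step: gradient flow leaving a saddle on a rank-$k$ invariant manifold has a limiting trajectory, which lies on an invariant manifold of rank $k+1$. We give a short, self-contained proof. One inequality shows that the fastest escape directions have rank one, and one integral equation shows that the limit exists and depends only on those directions. The proof does not need the second-order stationarity assumption of the original theorem, and it treats connected and disconnected data together. We also derive the minimum nuclear norm guarantee of the same paper from a conservation law.

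## 1 Introduction

An overparameterized model can fit its data in many ways, and the training dynamics decide which fit is obtained. Matrix completion with the model $W=AB$, where $A,B\in\mathbb R^{d\times d}$, is a standard setting for studying this choice. Bai et al. (2024) observed that the outcome depends on whether the observed entries form a connected graph. They explained their observations through a hierarchy of invariant manifolds $\Omega_0\subset\Omega_1\subset\cdots$. Their central result, Theorem 2 of their paper, says that escape from a saddle in $\Omega_k$ leads into $\Omega_{k+1}$.

Their proof has a spectral part and an analytic part. The spectral part finds Kronecker-product eigenvectors for one summand of the Hessian. It then block-diagonalizes the full Hessian along an invariant manifold and excludes one block by a second-order assumption. The analytic part is imported from Li, Luo and Lyu (2021, Theorem 5.3). That theorem requires a simple top eigenvalue, whereas here the multiplicity is at least $d-k$, and the extension is justified by an appeal to the same technique.

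We replace both parts. Our contributions are the following.

(i) **Escape directions from one inequality.** The negative Hessian is bounded above by multiplication by the symmetrized residual, and the two operators have the same top eigenvalue. The equality case gives the form of every top eigenvector. No block decomposition or second-order assumption is needed (Sec. 4.1 and Appendix A.3).

(ii) **The limiting trajectory from one integral equation.** After rescaling, the trajectories for all initialization scales solve the same Volterra equation on a bounded interval. Only the forcing term varies, and it converges. The multiplicity of the top eigenvalue plays no role (Appendix A.2).

(iii) **Minimum nuclear norm from a conservation law.** For complete bipartite components, the guarantee follows without tracking any saddle (Sec. 4.2 and Appendix A.6).

The complete proof of the transition theorem is Appendices A.1–A.4. It uses only the spectral theorem, dominated convergence and elementary facts about ordinary differential equations.

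## 2 Related works

**Escape from saddles.** The closest earlier proof of a limiting trajectory is that of Li et al. (2021). It chooses an intermediate time late enough for the top eigenvector to dominate and early enough for linearization to remain accurate, and it controls the errors before and after that time. Kumar and Haupt (2025) adapt this technique to homogeneous networks leaving the origin, and Zhao et al. (2026) invoke the theorem for diagonal linear networks. Jacot et al. (2021) analyze the first escape in deep linear networks. Zhang, Saxe and Latham (2025) combine invariant manifolds with approximate dynamics near saddles for many architectures. Our argument needs no intermediate time. It is a variant of the classical Lyapunov–Perron integral equation method. Parametrizing unstable manifolds by rescaled limits is also classical and goes back to Poincaré; see Hubbard (2005).

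**Curvature and balancedness.** Pairing a singular vector of the residual with a null vector of the factors is a familiar way to find negative curvature; see, for example, Ciliberto, Stamos and Pontil (2017) and the greedy step of Li et al. (2021). We use the fact that this direction is extremal. Conservation of $A^\top A-BB^\top$ is well known (Arora, Cohen and Hazan, 2018; Du, Hu and Lee, 2018). We combine it with the decoupling of connected components noted by Bai et al. (2024). The question of nuclear norm minimization originates with Gunasekar et al. (2017).

## 3 Preliminaries

**Matrix completion problem.** A matrix $M\in\mathbb R^{d\times d}$ is observed on a set $S$ of $n$ positions. For a matrix $Z$, let $Z_S$ agree with $Z$ on $S$ and vanish elsewhere. Unmarked norms and inner products are Euclidean or Frobenius. We write $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

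**Model and loss.** The parameter, residual and loss are
$$
\theta=\begin{bmatrix}A\\ B^\top\end{bmatrix}\in\mathbb R^{2d\times d},\qquad
\delta M=(AB-M)_S,\qquad R_S(\theta)=\frac1n\|\delta M\|^2 .
$$

**Gradient flow.** The equation $\dot\theta=-\nabla R_S(\theta)$ reads
$$
\dot\theta=G(\theta)\,\theta,\qquad
G(\theta)=-\frac2n\begin{bmatrix}0&\delta M\\ \delta M^\top&0\end{bmatrix}. \tag{1}
$$
The eigenvalues of the symmetric matrix $G(\theta)$ are $\pm\frac2n$ times the singular values of $\delta M$. Let $\varphi(\theta,t)$ denote the flow. It exists for all $t\ge0$, because
$$
\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\dot\theta\|^2\le t\,R_S(\theta(0)).
$$

## 4 Analysis of training dynamics and implicit regularization

### 4.1 Transition between rank levels

For a subspace $V\subseteq\mathbb R^d$ of dimension $k$, the corresponding $\Omega_k$ manifold is the linear space
$$
\Omega(V)=\{\theta:\operatorname{row}(A)\subseteq V,\ \operatorname{col}(B)\subseteq V\}
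=\{\theta:\theta q=0\text{ for all }q\perp V\}.
$$

**Proposition 1 (Invariance; Bai et al., 2024).** (Proof in Appendix A.1.) *Each $\Omega(V)$ is invariant under gradient flow.*

**Assumption 1 (Simple Top Singular Value).** At the critical point $\theta_c$, the residual $\delta M$ is nonzero and its largest singular value is simple. Equivalently, the top eigenvalue of $G(\theta_c)$ is simple.

**Theorem 1 (Rank-Level Transition).** (Proof in Appendices A.2–A.4.) *Let $\dim V=k<d$, and let $\theta_c\in\Omega(V)$ be a critical point satisfying Assumption 1. Then the top eigenvalue $\lambda_1$ of $-\nabla^2R_S(\theta_c)$ equals $\frac2n\|\delta M\|_2>0$. For every $\theta_0$ there is a subspace $V'\supset V$ of dimension $k+1$ such that, for every $t\in\mathbb R$, the limit*
$$
\tilde\varphi(t)=\lim_{\alpha\downarrow0}\varphi\Big(\theta_c+\alpha\theta_0,\ t+\frac1{\lambda_1}\log\frac1\alpha\Big) \tag{2}
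$$
*exists and belongs to $\Omega(V')$.*

*Proof outline.* Let $\Pi$ be the orthogonal projection onto the top eigenspace of $-\nabla^2R_S(\theta_c)$. By Lemma A.1, the limit exists and is unchanged when $\theta_0$ is replaced by $\Pi\theta_0$. By Lemma A.2, the matrix $\Pi\theta_0$ has rank at most one. After the replacement, all the trajectories therefore lie in a single $\Omega_{k+1}$.

**Remark.** Theorem 1 contains Theorem 2 of Bai et al. (2024). Their sub-$\Omega_k$ manifolds, introduced for disconnected data, are subsets of $\Omega_k$ and need no separate treatment. The condition $k<d$ is implicit in speaking of $\Omega_{k+1}$. We drop their second-order stationarity assumption, and the conclusion holds for every $\theta_0$ rather than almost every $\theta_0$.

**Remark.** The main text of Bai et al. writes $\Omega_k$ with equalities, $\operatorname{row}(A)=\operatorname{col}(B)=V$. Their proofs use the closed subspace $\Omega(V)$, as the nesting of the manifolds requires. The next supplement shows that the almost-sure conclusion also holds with equalities.

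**Proposition 2 (Exact Rank).** (Proof in Appendix A.5.) *Let $\theta_c$ be a critical point satisfying Assumption 1, with $\operatorname{row}(A_c)=\operatorname{col}(B_c)=V$. Then $\dim V<d$. If $\theta_0$ has a probability density, then at each prescribed time $t$ the factors of $\tilde\varphi(t)$ almost surely satisfy*
$$
\operatorname{row}(A(t))=\operatorname{col}(B(t))=V'.
$$
*Almost surely, these equalities also hold simultaneously for all $t$ outside a discrete set.*

### 4.2 Implicit regularization for complete bipartite components

The observation graph joins row $i$ to column $j$ when $(i,j)\in S$, with isolated vertices discarded. Its components are complete bipartite exactly when
$$
S=\bigcup_{p=1}^m I_p\times J_p \tag{3}
$$
for pairwise disjoint row sets $I_p$ and pairwise disjoint column sets $J_p$.

**Theorem 2 (Minimum Nuclear Norm).** (Proof in Appendix A.6.) *Assume (3), and consider gradient flows whose initial points $\theta^\alpha(0)$ tend to $0$ as $\alpha\downarrow0$. Suppose that*
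$$
\widehat W=\lim_{\alpha\downarrow0}\lim_{t\to\infty}A^\alpha(t)B^\alpha(t)
$$
*exists and agrees with $M$ on $S$. Then $\widehat W$ has the least nuclear norm among all completions of $M$.*

The initial factors $\sqrt\alpha A_0$ and $\sqrt\alpha B_0$, whose product is $\alpha W_0$, give Theorem 4 of Bai et al. (2024). No rank condition on $W_0$ is required.

## 5 Conclusion and future work

The rank-level transition follows from two facts: the limiting trajectory depends only on the top eigenspace component of the perturbation, and that component has rank at most one. Neither fact involves connectivity. Like the original theorem, ours concerns one escape with a fixed perturbation direction. Chaining the escapes along a single training run would require control of the direction in which each saddle is approached, which we do not address.

## Appendix A. Proofs of the Results

### A.1 Invariant Manifolds

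*Proof of Proposition 1.* For fixed $q$, equation (1) shows that $x(t)=\theta(t)q$ solves the linear equation $\dot x=G(\theta(t))x$. If it vanishes initially, it vanishes at all times. ∎

### A.2 The Limiting Trajectory

**Lemma A.1 (Only the Top Component Matters).** *Let $g$ be a polynomial vector field on a Euclidean space, with $g(0)=0$, whose flow $\psi$ exists for all positive times. Suppose $H=Dg(0)$ is symmetric with top eigenvalue $\lambda>0$, and let $\Pi$ be the orthogonal projection onto the corresponding eigenspace. Then for every $\xi$ and every $t\in\mathbb R$, the limit*
$$
z_\xi(t)=\lim_{\alpha\downarrow0}\psi\big(\alpha\xi,\ t+\lambda^{-1}\log(1/\alpha)\big)
$$
*exists, and $z_\xi(t)=z_{\Pi\xi}(t)$.*

*Proof.* Put $\tau=e^{\lambda t}$. For $\tau\ge\alpha$, write the expression under the limit as $\tau y(\tau)$. Then $y(\alpha)=\xi$ and
$$
y'=\frac{Ky}{\tau}+f(\tau,y),\qquad
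K=\frac H\lambda-I,\qquad
f(\tau,y)=\frac{g(\tau y)-\tau Hy}{\lambda\tau^2}.
$$
Since $g(x)-Hx$ has no terms of degree below two, $f$ is a polynomial, and $f(\tau,0)=0$. Since $K\preceq0$, the operator $r^K=e^{K\log r}$ has norm at most $1$ for $r\ge1$ and tends to $\Pi$ as $r\to\infty$.

Set $y=0$ on $(0,\alpha)$. Variation of constants gives, for all $\tau>0$,
$$
y(\tau)=h(\tau)+\int_0^\tau(\tau/s)^Kf(s,y(s))\,ds,\qquad
h(\tau)=\mathbf 1_{\{\tau\ge\alpha\}}(\tau/\alpha)^K\xi. \tag{4}
$$
Let $\tilde y,\tilde h$ be the same functions with $(\beta,\Pi\xi)$ in place of $(\alpha,\xi)$. Both $h$ and $\tilde h$ are bounded by $\|\xi\|$, and both converge pointwise to $\Pi\xi$ as $\alpha,\beta\downarrow0$.

Fix $\rho>2\|\xi\|$. Let $L\ge1$ be a Lipschitz constant for $f(\tau,\cdot)$ on the ball $\|y\|\le\rho$, valid for all $0\le\tau\le1$, and put $T=1/(2L)$. Both $y$ and $\tilde y$ stay in this ball on $(0,T]$. Indeed, at a first contact with its boundary, (4) would give $\rho\le\|\xi\|+LT\rho<\rho$.

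Subtracting the two copies of (4) now gives, for $\tau\le T$,
$$
\|y(\tau)-\tilde y(\tau)\|\le\|h(\tau)-\tilde h(\tau)\|+L\int_0^T\|y-\tilde y\|.
$$
Integrating over $(0,T]$ and using $LT=\frac12$ yields $\int_0^T\|y-\tilde y\|\le2\int_0^T\|h-\tilde h\|$. Hence
$$
\|y(\tau)-\tilde y(\tau)\|\le\|h(\tau)-\tilde h(\tau)\|+2L\int_0^T\|h-\tilde h\|. \tag{5}
$$
By dominated convergence, the right side tends to $0$ as $\alpha$ and $\beta$ tend to $0$ independently. So both families are Cauchy and have the same limit. This proves the lemma for $t\le t_0:=\lambda^{-1}\log T$. For $t>t_0$, apply the continuous map $\psi(\cdot,t-t_0)$. ∎

**Remark (Rate).** Let $\lambda_2$ be the largest eigenvalue of $H$ below $\lambda$, and take $0<\gamma<1$ with $\gamma\le(\lambda-\lambda_2)/\lambda$. Then $\|h(\tau)-\Pi\xi\|\le(\alpha/\tau)^\gamma\|\xi\|$ for every $\tau>0$. Letting $\beta\downarrow0$ in (5), and using that the flow is locally Lipschitz, gives an error $O(\alpha^\gamma)$ at each fixed $t$. This includes the exponent $(\lambda-\lambda_2)/(2\lambda-\lambda_2)$ appearing in the proof of Bai et al. (2024).

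### A.3 Top Eigenvectors of the Negative Hessian

Fix $V$ and $\theta_c$ as in Theorem 1, and put $H=-\nabla^2R_S(\theta_c)$ and $G=G(\theta_c)$. Let $w$ be a unit eigenvector of $G$ for its simple top eigenvalue $\mu=\frac2n\|\delta M\|_2$.

**Lemma A.2 (Rank-One Escape Directions).** *The top eigenvalue of $H$ is $\mu$. Its eigenspace contains $wq^\top$ for every $q\perp V$, and all its elements have the form $wc^\top$ with $c\in\mathbb R^d$.*

*Proof.* For $X=\begin{bmatrix}X_A\\X_B^\top\end{bmatrix}$, expanding $R_S(\theta_c+X)$ to second order gives
$$
\langle X,HX\rangle=\langle X,GX\rangle-\frac2n\big\|(X_AB_c+A_cX_B)_S\big\|^2
\le\langle X,GX\rangle\le\mu\|X\|^2. \tag{6}
$$
If $X=wq^\top$ with $q\perp V$, then $X_AB_c=A_cX_B=0$ and $GX=\mu X$, so both inequalities are equalities. A nonzero such $q$ exists because $k<d$. Thus $\lambda_1=\mu$, and these matrices lie in the top eigenspace.

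Conversely, $HX=\mu X$ forces equality throughout (6). Every column of $X$ then lies in the top eigenspace of $G$, which is $\mathbb Rw$. ∎

### A.4 The Rank-Level Transition

*Proof of Theorem 1.* By Lemma A.2, $\lambda_1=\mu>0$ and $\Pi\theta_0=wc^\top$ for some $c$. Choose a $(k+1)$-dimensional space $V'$ containing $V$ and $c$. Lemma A.1, applied to $g(x)=-\nabla R_S(\theta_c+x)$, shows that the limit (2) exists and equals
$$
\lim_{\alpha\downarrow0}\varphi\Big(\theta_c+\alpha wc^\top,\ t+\frac1{\lambda_1}\log\frac1\alpha\Big).
$$
Every initial point here lies in $\Omega(V')$. This space is invariant and closed, so it contains the limit. ∎

### A.5 Exact Rank

*Proof of Proposition 2.* By (1), criticality means $\delta M^\top A_c=0$ and $\delta MB_c^\top=0$. Since $\delta M\ne0$, we have $k=\operatorname{rank}A_c<d$.

Write $w=(u,v)$. The equation $Gw=\mu w$ says
$$
u=-\frac2{n\mu}\delta Mv,\qquad v=-\frac2{n\mu}\delta M^\top u.
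$$
Hence $u$ and $v$ are both nonzero, $A_c^\top u=0$, and $B_cv=0$.

For $q\perp V$, Lemma A.2 gives $\langle c,q\rangle=\langle\Pi\theta_0,wq^\top\rangle=w^\top\theta_0q$. So $c\notin V$ for all $\theta_0$ outside a proper linear subspace. Fix such a $\theta_0$, so that $V'=V+\mathbb Rc$. Let $q_1,\dots,q_k$ be a basis of $V$, and let $q\ne0$ be the component of $c$ orthogonal to $V$.

The integral in (4) has norm at most $L\rho\tau$ for $\tau\le T$. Therefore, as $t\to-\infty$,
$$
\tilde\varphi(t)=\theta_c+e^{\lambda_1t}wc^\top+O(e^{2\lambda_1t}).
$$
It follows that $A(t)q_i\to A_cq_i$ and $e^{-\lambda_1t}A(t)q\to\|q\|^2u$. These $k+1$ limits are linearly independent, because $A_c$ is injective on $V$ and $A_c^\top u=0$. So $A(t)$ has rank $k+1$ for all sufficiently negative $t$. The same argument, with $v$ in place of $u$, applies to $B(t)^\top$.

By continuity of the flow, $\tilde\varphi$ solves the polynomial equation (1) on $\mathbb R$, so it is real analytic. A minor that is not identically zero thus has isolated zeros. Both factors therefore have rank $k+1$ outside a discrete set of times. Together with $\tilde\varphi(t)\in\Omega(V')$, this gives the stated equalities outside that set.

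Finally, replacing $\theta_0$ by $r\theta_0$ with $r>0$ shifts the time in (2) by $\lambda_1^{-1}\log r$. For a prescribed $t$, the Borel set of $\theta_0$ for which a factor has rank below $k+1$ therefore meets almost every ray in a countable set. By polar coordinates it has measure zero. ∎

### A.6 Minimum Nuclear Norm

We use the standard formula (Srebro, Rennie and Jaakkola, 2004)
$$
\|Z\|_*=\min_{XY=Z}\tfrac12\big(\|X\|^2+\|Y\|^2\big), \tag{7}
$$
where the minimum runs over factorizations of any inner dimension.

*Proof of Theorem 2.* Let $A_p$ consist of the rows of $A$ indexed by $I_p$, let $B_p$ consist of the columns of $B$ indexed by $J_p$, and let $M_p$ be the observed block on $I_p\times J_p$. By (1) and (3),
$$
\dot A_p=-\tfrac2n(A_pB_p-M_p)B_p^\top,\qquad
\dot B_p=-\tfrac2nA_p^\top(A_pB_p-M_p).
$$
Differentiating shows that $\Delta_p=A_p^\top A_p-B_pB_p^\top$ is constant in time. Rows of $A$ and columns of $B$ belonging to no block are constant as well. All these constants tend to zero with $\alpha$.

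Choose $\alpha_j\downarrow0$ and times $t_j$ with $A^{\alpha_j}(t_j)B^{\alpha_j}(t_j)\to\widehat W$. The identity
$$
\|A_p^\top A_p\|^2+\|B_pB_p^\top\|^2=\|\Delta_p\|^2+2\|A_pB_p\|^2
$$
shows that these factors are bounded. Let $(A,B)$ now denote a subsequential limit. It satisfies $AB=\widehat W$, $A_pB_p=M_p$ and $A_p^\top A_p=B_pB_p^\top$, and the rows and columns belonging to no block vanish. Thus $M_pM_p^\top=(A_pA_p^\top)^2$. Taking the trace of the positive semidefinite square root gives $\|M_p\|_*=\|A_p\|^2=\|B_p\|^2$.

Let $W=XY$ be any factorization of any completion, and define $X_p,Y_p$ in the same way. Then $X_pY_p=M_p$, so (7) gives
$$
\|\widehat W\|_*\le\tfrac12\big(\|A\|^2+\|B\|^2\big)=\sum_p\|M_p\|_*
\le\sum_p\tfrac12\big(\|X_p\|^2+\|Y_p\|^2\big)\le\tfrac12\big(\|X\|^2+\|Y\|^2\big).
$$
Minimizing over the factorizations of $W$ yields $\|\widehat W\|_*\le\|W\|_*$. ∎
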